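# On the Complexity of Learning Linear Classifiers at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

For every learner of linear classifiers in $d$ dimensions, proper or not, we construct one distribution and one noise-free target on which the expected error from $m$ examples is at least $\frac{d-1/2}{m}$ for all $m\ge 10^4d^3$. We also show that $d-1/2$ cannot be raised to $d-o(1)$. There is an improper learner whose expected error, for every distribution and linear target, is below $\frac{d-c_d}{m}$ infinitely often, where $c_d>0$ depends only on $d$.

**Keywords:** Statistical learning theory, lower bounds, linear classifiers, learning curves.

## 1. Introduction

Let $F_d$ be the class of linear classifiers on $\mathbf R^d$. A learner $A$ sees $m$ independent draws from an unknown distribution $D$, labeled by an unknown $f\in F_d$, and must classify one more draw. Write $\mathrm{er}_{D,f}(A,m)$ for its probability of a mistake. We ask how large this can be at all sample sizes simultaneously, when $D$ and $f$ are chosen once.

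Long and Long (2020) showed that every *proper* learner, meaning one whose output is in $F_d$, satisfies

$$\sup_{D,f}\ \mathrm{er}_{D,f}(A,m)\ge\frac{d-o(1)}{m},\tag{1}$$

and that the support vector machine has error at most $\frac{d+1}{m+1}$. For unrestricted learners, a lower bound of $\frac{d/\sqrt e-o(1)}{m}$ is implicit in (Helmbold and Long, 2012). In these bounds the hard distribution changes with $m$. Antos and Lugosi (1998) obtained a lower bound of order $d/m$ with a single pair $(D,f)$, for infinitely many $m$.

We show that, for every learner, proper or not, there is a single pair $(D,f)$ such that

$$\mathrm{er}_{D,f}(A,m)\ge\frac{d-1/2}{m}\qquad\text{for all } m\ge 10^4d^3 .$$

An improper learner can guarantee error $d/m$, so at most $1/2$ is lost in the leading constant. We also show that, for unrestricted learners, some loss is unavoidable in every dimension: one learner beats $d/m$ by a fixed factor infinitely often on every $(D,f)$. Thus the best constant that can be forced infinitely often is exactly $d$, while the best constant that can be forced at all large sample sizes lies strictly between $d-1/2$ and $d$.

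As in the proof of (1), Nature builds the distribution after seeing the learner, and places a threshold problem on each coordinate axis. Using Ramsey's theorem, Nature finds a block of points on which the learner uses only their order. Each block contributes nearly $1/m$ to the error, but only over a finite range of sample sizes, after which a finer block must take over. A changeover costs less than $\frac1{2m}$, and the axes change over one at a time.

For the upper bound, we work out what a distribution must look like if none of a countable family of learners beats $d/m$ on it. Near the target, the examples must cut parameter space into a grid, and cell volumes can have no local minimum along any row of the grid. This rigid structure prevents the version space from shrinking, so it cannot persist.

**Related work.** Lower bounds for a single distribution were also studied by Schuurmans (1997) and Bousquet et al. (2021). Bousquet et al. (2023) characterized the coefficient of $1/m$ for general classes to within a constant factor. The bounds in the last two papers hold for infinitely many $m$. The marginal distribution in (Bousquet et al., 2023) does not depend on the learner, whereas ours does. The embedding along coordinate axes is from (Haussler et al., 1994). Obtaining order invariance from Ramsey's theorem is a classical idea (Moran et al., 1985), which Alon et al. (2019) applied to learning thresholds. Our upper bound uses the representation of a cell by its lowest vertex, familiar from sample compression (Ben-David and Litman, 1998; Kuzmin and Warmuth, 2007). It also uses local limits and mass transport (Benjamini and Schramm, 2001; Aldous and Lyons, 2007).

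## 2. Preliminaries and main results

The member of $F_d$ with parameters $(\mathbf w,b)$ labels $\mathbf x$ with $+$ if $\mathbf w\cdot\mathbf x\ge b$, and with $-$ otherwise. A *learner* is a randomized map from finite sequences of labeled examples to classifiers, whose prediction is jointly measurable in its randomness, the examples and the test point. Its behavior at different sample sizes may be unrelated.

**Theorem 1** *For every $d$ and every learner $A$, there are $f\in F_d$ and a distribution $D$ with a density such that, for all $m\ge1$,*

$$(m+1)\,\mathrm{er}_{D,f}(A,m)\ \ge\ d-0.47-\frac{2d^{3/2}}{\sqrt{m+1}} .$$

*The same pair satisfies $\limsup_m m\,\mathrm{er}_{D,f}(A,m)\ge d$.*

For $m\ge10^4d^3$, the error is therefore at least $\frac{d-0.49}{m+1}\ge\frac{d-1/2}{m}$.

**Theorem 2** *For every $d$, there are $c_d>0$ and a learner $A$ such that, for every distribution $D$ and every $f\in F_d$,*

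$$\liminf_{m\to\infty}\ m\,\mathrm{er}_{D,f}(A,m)\le d-c_d .$$

Combining these with the $d/m$ upper bound in Appendix A gives the following.

**Corollary 3** *For every $d$, with infima over all learners,*

$$d-\tfrac12<\inf_A\sup_{D,f}\liminf_m\, m\,\mathrm{er}_{D,f}(A,m)<\inf_A\sup_{D,f}\limsup_m\, m\,\mathrm{er}_{D,f}(A,m)=d .$$

The proof of Theorem 2 uses compactness and gives no explicit value of $c_d$. Its learner is improper, and we leave open whether a proper learner can do the same.

## 3. The lower bound

Fix a learner $A$.

For each finite string $s$ of positive integers, choose a closed interval $I_s$ of positive length as follows. The empty string gets $[1,2]$, and $I_{s1},I_{s2},\dots$ are disjoint subintervals of $I_s$, in order from left to right. An *address* is a pair $(i,s)$ with $i\in\{1,\dots,d\}$. To *draw from* $(i,s)$ is to draw uniformly from the ball of radius $|I_s|/(8d)$ centered at $x_s\mathbf e_i$, where $x_s$ is the midpoint of $I_s$.

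An *experiment* $e$ consists of a sequence of labeled training addresses and one test address. Let $p(e)$ be the probability that $A$ predicts $+$ when the points are drawn independently from these addresses. The *entries* of $e$ are the integers that occur in its strings.

**Lemma 4** *Let $O$ and $\Omega$ be disjoint sets of positive integers, with $O$ finite and $\Omega$ infinite, and fix $M$, $K$ and $\eta>0$. There is an infinite $\Omega'\subseteq\Omega$ with the following property. Suppose $e$ has at most $M$ addresses, strings of length at most $K$, and entries in $O\cup\Omega'$. If $e'$ is obtained by applying an increasing map into $\Omega'$ to the entries of $e$ that lie in $\Omega'$, then $|p(e)-p(e')|\le\eta$.*

**Proof** For each $u\le MK$, there are finitely many templates for such experiments whose entries are members of $O$ or variables $v_1<\dots<v_u$. Color each $u$-subset of $\Omega$ by substituting it into every template and listing the values $\lfloor p(e)/\eta\rfloor$. Ramsey's theorem says that any finite coloring of the $u$-subsets of an infinite set is constant on the $u$-subsets of some infinite subset. Apply it for $u=1,\dots,MK$ in turn. ■

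The distribution will be a mixture of blocks numbered $k=1,2,\dots$. Block $k$ is placed along the axis $i(k)\equiv k \pmod d$ and has probability $\rho_k$. We set $\rho_{d+j}=10^{-6j^2}$ for $j\ge1$, and divide the remaining probability equally among $\rho_1,\dots,\rho_d$.

Choose an integer $M_k\ge1$ so that $(1-\rho_{k+d})^n\le2^{-k}/n$ for all $n>M_k$, and let $\eta_k=2^{-k}/(5M_k)$. Then choose integers $N_k$ and $K_k\ge k$ with

$$M_k^2/N_k\le\eta_k,\qquad M_k\sum_{j>K_k}\rho_j\le\eta_k .$$

Let $\Omega_0$ be the positive integers. At stage $k$, apply Lemma 4 with $O=H_1\cup\dots\cup H_{k-1}$, $\Omega=\Omega_{k-1}\setminus O$, and parameters $M_k,K_k,\eta_k$. Call the resulting set $\Omega_k$. Let $H_k$ consist of its $2N_k+1$ smallest members, and let $h_k$ be their median. Every member of $H_k$ is less than every member of $H_{k+1}$, and $H_j\subseteq\Omega_k$ for all $j\ge k$.

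Let $s_1,\dots,s_d$ be empty strings, and let $s_{k+d}=s_kh_k$. Block $k$ consists of the $2N_k$ addresses

$$(i(k),\,s_kh),\qquad h\in H_k\setminus\{h_k\}.$$

Thus block $k+d$ sits in the middle of block $k$. To draw from $D$, choose block $k$ with probability $\rho_k$, choose one of its addresses uniformly, and draw from that address. This distribution has a density.

For each axis $i$, choose $\theta_i$ in the intersection of the nested intervals $I_{s_k}$ with $i(k)=i$. Define $f(\mathbf x)=+$ if and only if $\sum_i x_i/\theta_i\le1$. If $(i,s)$ belongs to a block, then $\theta_i\notin I_s$, so $|x_s/\theta_i-1|\ge|I_s|/4$. Hence $f$ is constant on the ball of that address. In block $k$, the label is $+$ exactly when $h<h_k$.

Fix $m$, let $n=m+1$, and draw $n$ examples. Let $z_k$ be the number that come from block $k$, and put $\beta(z)=2^{-z}\binom{z}{\lfloor z/2\rfloor}$.

**Lemma 5** *We have*

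$$n\,\mathrm{er}_{D,f}(A,m)\ge d-\sum_{k\le d}\mathbf E\,\beta(z_k)-\sum_{k>d}\mathbf E\big[\beta(z_k)1_{z_k\ge1}\big]-\frac1n .$$

**Proof** Test $A$ on each of the $n$ examples after training it on the others. The expected number of mistakes is $n\,\mathrm{er}_{D,f}(A,m)$. Let $X_k$ count the mistakes on examples from block $k$. Let $E_k$ be the event that $z_k\ge1$ and $z_{k+d}=z_{k+2d}=\dots=0$. We claim that

$$\mathbf E X_k\ge\mathbf E\big[(1-\beta(z_k))1_{E_k}\big]-2^{-k}/n.\tag{2}$$

If $n>M_k$, this holds because $\mathbf{Pr}(E_k)\le(1-\rho_{k+d})^n$.

Suppose $n\le M_k$. Let $G_k$ be the event that no address of block $k$ is chosen twice and no block beyond $K_k$ is chosen. Then $\mathbf{Pr}(G_k)\ge1-2\eta_k$. Condition on $E_k\cap G_k$, on the block of each example, on all addresses outside block $k$, and on the relative order of the addresses in block $k$.

The last entries of the $z=z_k$ addresses in block $k$ now form a uniformly random $z$-subset of $H_k\setminus\{h_k\}$. The number $J$ of positive examples among them is hypergeometric. Its probabilities $\pi_0,\dots,\pi_z$ are unimodal, and comparison with sampling with replacement gives $\max_r\pi_r\le\beta(z)+\eta_k$.

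Consider the experiment that tests the $r$th example of block $k$, counting from the left. The training labels are the same in all outcomes with $J\in\{r-1,r\}$. On $E_k$, members of $H_k$ occur only as the last entries of these $z$ addresses. Any two such outcomes therefore differ by an increasing map of the kind in Lemma 4. So there is $p_r\in[0,1]$ such that, in all of them, $A$ predicts $+$ with probability within $\eta_k$ of $p_r$.

The correct label is $+$ if $J=r$ and $-$ if $J=r-1$. The conditional expectation of $X_k$ is thus at least

$$\sum_{r=1}^z\big(\pi_r(1-p_r)+\pi_{r-1}p_r\big)-2\eta_k\ \ge\ \sum_{r=1}^z\min(\pi_{r-1},\pi_r)-2\eta_k .$$

By unimodality, the last sum equals $1-\max_r\pi_r$, so the right side is at least $1-\beta(z)-3\eta_k$. Allowing for the failure of $G_k$ costs another $2\eta_k$. Since $5\eta_k\le2^{-k}/n$, this proves (2).

The events $E_k$ with $i(k)=i$ are disjoint, and one of them occurs whenever $z_i\ge1$. Summing (2) over $k$ and using $\beta(0)=1$ completes the proof. ■

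**Proof of Theorem 1** Let $\lambda_k=n\rho_k$. Since $\beta(z)\le(z+1)^{-1/2}$ and $\mathbf E\frac1{z_k+1}\le1/\lambda_k$, we have $\mathbf E\beta(z_k)\le\lambda_k^{-1/2}$. The first sum in Lemma 5 and the term $1/n$ together contribute at most $2d^{3/2}/\sqrt n$.

The $k$th term of the second sum is at most $\min(\lambda_k/2,\lambda_k^{-1/2})$. For $k>d$, successive values of $\lambda_k$ differ by a factor greater than $10^6$. So the terms with $\lambda_k\notin[10^{-2},10^4]$ total less than $0.02$, and at most one other term remains.

For that term, we use the fact that $z_k$ is within $n\rho_k^2\le0.01$ of a Poisson variable in total variation (Le Cam, 1960). Hence

$$\mathbf{Pr}(z_k\in\{1,2\})\le\max_\lambda\,(\lambda+\lambda^2/2)e^{-\lambda}+0.01<0.6 .$$

We have $\beta(1)=\beta(2)=1/2$ and $\beta(z)\le3/8$ for $z\ge3$, so the term is at most $3/8+0.6/8=0.45$. This proves the first assertion.

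Along the sample sizes $n=\lceil(\rho_k\rho_{k+1})^{-1/2}\rceil$, both sums tend to zero. This proves the second. ■

## 4. A learner that beats $d/m$ infinitely often

In this section and the next, we assume that $D$ has a density. Appendix B removes this assumption.

**Arrangements.** Take the parameters of the target to be nonzero, and scale them so that one of largest magnitude is $\pm1$. Fixing that parameter and letting the others range over $Q=[-2,2]^d$ gives one of $2(d+1)$ *charts*.

In a chart, an example $x$ determines the hyperplane of parameters whose decision boundary passes through it. We call this hyperplane $x$ as well. A sample $T$ cuts $Q$ into *cells*, and its labels single out one cell $P(T)$.

The *height* of $\mathbf u\in Q$ is $\sum_i2^iu_i$. Almost surely, each vertex lies on exactly $d$ hyperplanes, counting the facets of $Q$, and distinct vertices have distinct heights. The *root* of $T$ is the lowest vertex of $P(T)$. Let $B(T)$ be the set of examples whose hyperplanes pass through the root, so that $|B(T)|\le d$.

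Let $L$ be the learner that outputs the root. When trained on $T-x$, it misclassifies $x$ exactly when $x\in B(T)$.

A vertex $v$ interior to $Q$ has $d$ upward edges, $d$ downward edges and $2^d$ cells around it. The faces whose lowest vertex is $v$ are those spanned at $v$ by upward edges, so there are $\binom di$ of dimension $i$. Write $C(v)$ for the cell whose lowest vertex is $v$.

For cells $C,C'$ adjacent across $x$, draw an arrow $C\to C'$ if the lowest vertex of $C$ is higher than that of $C'$. Equivalently, $x$ passes through the lowest vertex of $C$.

**Lemma 6** *Every cell around an interior vertex $v$ can be reached from $C(v)$ by arrows between cells around $v$.*

**Proof** If $C\ne C(v)$ is around $v$, some hyperplane through $v$ misses the lowest vertex of $C$. This gives an arrow into $C$ from another cell around $v$. The arrows form no cycles, so following them backward ends at $C(v)$. ■

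**Types and patterns.** Let $H_R(v)$ be the set of sample hyperplanes through vertices within $R$ edges of $v$. The *$R$-type* of $v$ records, up to renaming hyperplanes,

- the combinatorial arrangement of $H_R(v)$ in $Q$, with $v$ distinguished,
- the order of the heights of its vertices, and
- the order, with ties, of the volumes of all cells of all its subarrangements.

For each $R\ge1$ there are finitely many $R$-types. Heights give canonical names to the edges at $v$, and hence to the cells around $v$.

A *pattern* $\sigma=(\tau,\mathcal O,C)$ specifies an $R$-type $\tau$ of an interior vertex, the arrows $\mathcal O$ between the cells around it, and which of those cells, $C$, is $P(T)$. Let $N_\sigma(T)$ be the number of vertices with pattern $\sigma$.

Each occurrence of $\sigma$ has a *certificate*: the set $H_R(v)$, together with the sample hyperplanes through the lowest vertices of the cells around $v$. Deleting an example outside the certificate preserves the occurrence. Certificates have size at most some $r=r(R,d)$.

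Suppose $\sigma=(\tau,\mathcal O,C)$ and $\sigma'=(\tau,\mathcal O,C')$, where $C\to C'$ is an arrow of $\mathcal O$. We then write $\sigma\to\sigma'$. For such a pair, let $N_\sigma(T,x)$ and $N_{\sigma'}(T,x)$ count the occurrences in which $x$ separates $C$ from $C'$. Reversing the label of $x$ exchanges these two counts.

For positive integers $s,M$, define the learner $L_{\sigma,\sigma',s,M}$ as follows. Given a training set $S$ and a test point $x$, it forms $T'$ by adding $x$ to $S$ with the label predicted by $L$. It reverses that prediction if

$$N_{\sigma'}(T',x)\ge s\quad\text{and}\quad N_{\sigma'}(S)\le M,$$

and otherwise keeps it.

Let $\mathcal L$ be the countable family that contains, for every chart, the learner $L$, all these modifications of it, and all learners that output a fixed classifier with rational parameters. Where a definition does not apply, for instance because the chart contains no consistent classifier, the learner predicts $+$.

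**Poisson samples.** Let $T_n$ be a sample whose size is Poisson with mean $n$. The Mecke formula (see Last and Penrose, 2017) says that

$$\mathbf E\sum_{x\in T_n}g(T_n-x,x)=n\,\mathbf E\,g(T_n,x')$$

for $g\ge0$, where $x'$ is an independent example. Define $\ell(L',n)$ to be $n$ times the expected error of $L'$ trained on $T_n$. By the formula, it is the expected number of leave-one-out mistakes on $T_n$. In particular, $\ell(L,n)\le d$.

For any property $\mathcal E$ of samples, we claim that

$$\mathbf E\,\#\{x\in B(T_n):T_n-x\in\mathcal E\}\le\sqrt{2d^2\,\mathbf{Pr}(T_n\in\mathcal E)}.\tag{3}$$

If $V$ is the error of $L$ trained on $T_n$, the left side is $\mathbf E[nV1_{\mathcal E}]$. Also, $\mathbf E(nV)^2$ is the expected number of ordered pairs of examples that are both misclassified when both are left out. One member $x$ of such a pair is in $B(T_n)$, and the other is in $B(T_n-x)$. So there are at most $2d^2$ pairs, and the Cauchy–Schwarz inequality gives (3).

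**The learner $A$.** Enumerate the pairs $(L',p)$ with $L'\in\mathcal L$ and rational $p\in(0,1]$. For each $t=1,2,\dots$ and each of the first $t$ pairs, reserve a previously unreserved sample size

$$m\in\big[p2^t+2^{2t/3},\ p2^t+2^{2t/3}+t^2\big].$$

This is possible because fewer than $t^2$ sizes have been reserved so far. At this size, $A$ draws a Poisson number with mean $p2^t$ and runs $L'$ on that many of its examples. If it has too few examples, or if $m$ is unreserved, it predicts $+$.

The probability of having too few examples is $o(2^{-t})$. So every pair $(L',p)$ satisfies

$$\liminf_m\ m\,\mathrm{er}_{D,f}(A,m)\le\liminf_t\ \ell(L',p2^t).\tag{4}$$

## 5. Analysis of the learner

Suppose that no $c_d>0$ works for $A$. Then there are pairs $(D_j,f_j)$ for which the left side of (4) exceeds $d-\frac1{2j}$. Passing to a subsequence, we may use the same chart for all of them.

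For each $j$, the volume of $P(T_n)$ tends to zero in probability. Otherwise, with positive probability, the parameters consistent with an infinite sample would form a convex set with nonempty interior. Some rational classifier would then have error zero, contradicting (4).

Let $\psi(T)$ be the least volume of a cell separated from $P(T)$ by at most $d$ hyperplanes. Then $0<\psi(T)\le\mathrm{vol}\,P(T)$. Fix a power of two $p_0\le1/(32d^2)$. For each $j$, there are arbitrarily large powers of two $n_j$, with accompanying $q_j>0$, such that under $(D_j,f_j)$

$$\mathbf{Pr}\big(\psi(T_{p_0n_j})\ge q_j\big)\ge\tfrac12>\mathbf{Pr}\big(\psi(T_{n_j})\ge q_j\big).\tag{5}$$

To find them, let $q_j$ be a median of $\psi$ at a large power of two, and repeatedly divide the sample rate by $p_0$ until the probability falls below $1/2$.

By (4), we can take $n_j$ so large that

$$\liminf_j\ \ell(L',pn_j)\ge d\qquad\text{for every pair }(L',p).\tag{6}$$

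We will show that (6) contradicts (5). Pass to a subsequence along which the countably many bounded expectations used below all converge.

A *limit arrangement* is a consistent sequence of $R$-types, $R=1,2,\dots$. It describes a rooted, possibly infinite, arrangement in which heights and volumes can be compared. Each finite part of it occurs in an actual sample, so the local geometric facts of Section 4 apply to it. The types of the root of $T_{pn_j}$ converge in distribution to a probability measure $\mu_p$ on limit arrangements. Write $\mu=\mu_1$.

Call a finite measure on limit arrangements *reversible* if the root is almost everywhere interior and, for every interior $R$-type $\tau$ and every $i\le d$,

$$\int1\{\text{the root has type }\tau\}=\int\#\{v\text{ of type }\tau\text{ whose }i\text{th downward neighbor is the root}\}.\tag{7}$$

This says that moving the root along an edge preserves the measure. The same then holds for paths, which gives the *mass transport principle* (see Aldous and Lyons, 2007): for any nonnegative measurable function $g$ of an arrangement and two of its vertices,

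$$\int\sum_vg(\text{root},v)=\int\sum_vg(v,\text{root}).$$

In particular, a property that holds almost everywhere at the root holds almost everywhere at all vertices.

**Lemma 7** *Each $\mu_p$ is reversible.*

**Proof** Write $T=T_{pn_j}$. By (6) for $L$, we have $\mathbf{Pr}(|B(T)|=d)\to1$, so the root is interior. For a pattern $\sigma$, define

$$W(\sigma)=\lim_{M\to\infty}\lim_j\ \mathbf E\min(N_\sigma(T),M).$$

We first show that $\sigma\to\sigma'$ implies $W(\sigma)\le W(\sigma')$. We may assume that $W(\sigma')$ is finite.

By (6), the learner $L_{\sigma,\sigma',s,M}$ corrects at most $o(1)$ more leave-one-out mistakes of $L$ than it introduces, in expectation. That is,

$$\mathbf E\,\#\{x:N_\sigma(T,x)\ge s,\ N_{\sigma'}(T-x)\le M\}\le\mathbf E\,\#\{x:N_{\sigma'}(T,x)\ge s,\ N_{\sigma'}(T-x)\le M\}+o(1).$$

Sum this over $s=1,\dots,s_0$. Every $x$ with $N_\sigma(T,x)\ge1$ is in $B(T)$. So, by (3), the sum of the left sides is at least

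$$\mathbf E\min(N_\sigma(T),s_0)-s_0\sqrt{2d^2\,\mathbf{Pr}(N_{\sigma'}(T)>M)}.$$

If $N_{\sigma'}(T)>2M$, each $x$ counted on the right belongs to more than half of the certificates, so there are at most $2r$ such $x$. The sum of the right sides is therefore at most

$$\mathbf E\min(N_{\sigma'}(T),2M)+2rs_0\,\mathbf{Pr}(N_{\sigma'}(T)>2M)+o(1).$$

We also have $\lim_j\mathbf{Pr}(N_{\sigma'}(T)>M)\le W(\sigma')/M$. Letting $j$, then $M$, then $s_0$ tend to infinity gives $W(\sigma)\le W(\sigma')$.

Now let $v$ have type $\tau$, and let $v'$ be its $i$th downward neighbor. The cell $C(v')$ contains the edge $v'v$, so it is one of the cells around $v$, and $\tau$ and $i$ determine which one. By Lemma 6,

$$W(\tau,\mathcal O,C(v))\le W(\tau,\mathcal O,C(v')).$$

The counts on these two sides never exceed $d$, so truncation has no effect. Summing over $\mathcal O$ gives (7) with $\le$ in place of equality.

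For fixed $R$, sum these inequalities over $\tau$ and $i$. The left sides total $d$. The right sides total at most $d$, because the root has only $d$ upward edges. Hence every inequality is an equality. ■

For events $\mathcal E$ determined by an $R$-type of the root, put

$$\nu(\mathcal E)=\lim_j\ \mathbf E\,\#\{x\in B(T_{n_j}):T_{n_j}-x\in\mathcal E\}.$$

This defines a measure of total mass $d$. By (3), it is absolutely continuous with respect to $\mu$. Call a cell *finite* if it has finitely many vertices.

**Lemma 8** *Almost everywhere under $\mu$ and $\nu$, all cells are finite. Moreover, $\nu$ is reversible.*

**Proof** Let each vertex $v$ send unit mass to every vertex of $C(v)$. No vertex receives more than $2^d$, so the root cell is finite under $\mu$, and hence under $\nu$.

It follows that the number of vertices of the cells $P(T_{n_j}-x)$, $x\in B(T_{n_j})$, is bounded in probability. The same holds for the two halves into which $x$ cuts such a cell. So, $\mu$-almost surely, all arrows out of $C(v)$ lead to finite cells, first for the root and then for every $v$. A finite cell has a lowest vertex, so we can repeat this step. Lemma 6 now shows that all cells are finite, under $\mu$ and hence under $\nu$.

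Thus $\nu$ is obtained from $\mu$ by deleting one of the $d$ hyperplanes through the root, moving the root to the lowest vertex of the merged cell, and summing over the $d$ choices.

To prove reversibility, generate $T_{pn_j}$ by keeping each example of $T_{n_j}$ independently with probability $p$. Split according to whether zero, one or more members of $B(T_{n_j})$ are deleted. An $R$-type is preserved whenever a certain set of boundedly many hyperplanes is kept. So, on events determined by $R$-types,

$$\mu_p=\widetilde\mu_p+(1-p)\nu+O_{R,d}\big((1-p)^2\big).$$

Here $\widetilde\mu_p$ is the law of an independently thinned $\mu$-arrangement, restricted to the event that all $d$ hyperplanes through the root survive.

Under $\mu$, every line has infinitely many vertices in both directions. Apply mass transport from each surviving vertex to the next surviving vertex below it on a line, averaging over the thinning. This shows that $\widetilde\mu_p$ satisfies (7). So does $\mu_p$, by Lemma 7. Since (7) is linear, subtracting, dividing by $1-p$ and letting $p\to1$ proves it for $\nu$. ■

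We will use the following *inheritance* property. If a property that does not depend on the root holds $\mu$-almost surely, then it almost surely still holds after deleting any finite set of hyperplanes. For one hyperplane through the root, this follows from the absolute continuity of $\nu$. Mass transport extends it to any one hyperplane, and induction gives the rest.

Call a limit arrangement a *grid* if its hyperplanes form $d$ doubly infinite sequences, and its cells correspond to the choices of two consecutive members from each sequence, which supply their facets.

**Lemma 9** *A $\mu$-arrangement is almost surely a grid.*

**Proof** Let $\deg C$ be the number of facets of $C$, and let $\Delta$ be the degree of the root cell. In the transports below, each face is represented by its lowest vertex. Each vertex represents $d$ facets, and each facet bounds two cells. Hence

$$\int\Delta\,d\mu=2d,\qquad\int\Delta\,d\nu=2d^2 .$$

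If cells $C,C'$ share a facet $\phi$, and $\phi$ has $a(\phi)$ faces of dimension $d-2$, then

$$\deg(C\cup C')=\deg C+\deg C'-2-a(\phi),\tag{8}$$

where $a(\phi)=0$ if $d=1$.

Sum (8) over the $d$ arrows $C\to C'$ out of the root cell and integrate against $\mu$. The left side becomes $\int\Delta\,d\nu$. The terms $\deg C$ give $d\int\Delta\,d\mu$. A cell of degree $\Delta$ has $\Delta-d$ incoming arrows, so the terms $\deg C'$ give $\int(\Delta-d)\Delta\,d\mu$. Each vertex represents $\binom d2$ faces of dimension $d-2$, each lying in four facets, so the terms $a(\phi)$ give $4\binom d2$. Therefore

$$2d^2=\int\Delta^2\,d\mu-2d-2d(d-1).$$

So $\int\Delta^2\,d\mu=(2d)^2$, and $\Delta$ has variance zero. Every cell has exactly $2d$ facets. By inheritance, this remains true after finitely many deletions.

Suppose a hyperplane divides one such cell into two. By (8), it meets exactly $2d-2$ facets, and the other two lie on different sides of it. It follows that each facet of a cell is disjoint from exactly one other, its *opposite*, and that a dividing hyperplane misses exactly one opposite pair.

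Delete any finite set of hyperplanes, and let $P$ be the resulting cell that contains the root cell. Each deleted hyperplane that cuts $P$ separates one of its $d$ opposite pairs. Call that pair its direction. Two hyperplanes $y,y'$ with the same direction cannot meet in $P$, since $y'$ would then divide a half made by $y$ while meeting the facet $y$ and missing its opposite. So the hyperplanes of each direction are linearly ordered between the corresponding facets of $P$.

Restore the hyperplanes one at a time. A restored hyperplane cuts exactly the pieces bounded by its two current neighbors in its direction. It misses those two facets of each piece, and hence meets all the others. By induction, $P$ is divided as a finite grid. Such cells $P$ exhaust the arrangement, and every cell has a neighbor across each facet. This proves the lemma. ■

A *row* of the grid is a sequence of cells obtained by varying one coordinate.

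**Lemma 10** *Almost surely under $\mu$, starting from any cell in any row, the volumes strictly decrease forever in at least one of the two directions.*

**Proof** For a cell $C$, let

$$G(C)=\sum_{C'\text{ adjacent to }C}\mathrm{sign}(\mathrm{vol}\,C-\mathrm{vol}\,C').$$

By antisymmetry and mass transport, the value of $G$ at the root cell integrates to zero under both $\mu$ and $\nu$.

Consider a facet $\phi$ represented by the root of a $\mu$-arrangement. Let $V_{-1},V_0,V_1,V_2$ be the volumes of the four consecutive cells in the row crossing $\phi$, with $\phi$ in the middle. Deleting the hyperplane of $\phi$ merges the middle two into a cell $U(\phi)$.

Of the neighbors of $U(\phi)$, all but two have the form $U(\phi')$, where $\phi'$ is adjacent to $\phi$ in the same hyperplane. Their contribution to $\int G\,d\nu$ vanishes by antisymmetry. Hence

$$0=\int G\,d\nu=\int\sum_\phi\big(\mathrm{sign}(V_0+V_1-V_{-1})+\mathrm{sign}(V_0+V_1-V_2)\big)\,d\mu .$$

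Transport from each facet to its two cells gives

$$0=\int G\,d\mu=\int\sum_\phi\big(\mathrm{sign}(V_0-V_{-1})+\mathrm{sign}(V_1-V_2)\big)\,d\mu .$$

Each sign in the first display is at least the corresponding sign in the second, so they agree almost surely. By mass transport, they agree at every facet.

In particular, for any three consecutive cells in a row, $V_0\le V_{-1}$ implies $V_1<V_{-1}$, and likewise with the row reversed. So we cannot have both $V_0\le V_{-1}$ and $V_0\le V_1$. Every cell therefore has a strictly smaller neighbor in each of its rows. That neighbor has a strictly smaller neighbor too, which must lie further along in the same direction, and so on. ■

**Proof of Theorem 2** Take a $\mu$-arrangement and mark each hyperplane independently with probability $p_0$. The marked hyperplanes form a coarser grid. With probability at least $1-2d^2p_0\ge15/16$, none of the first $d$ hyperplanes on either side of the root cell, in any direction, is marked. Assume that this happens.

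Let $C$ have least volume among the cells separated from the root cell by at most $d$ hyperplanes. Then $C$ lies in the same coarse cell $P$ as the root cell. View $C$ as a product of $d$ intervals of grid indices.

We change these intervals one at a time. In coordinate $i$, consider the two coarse intervals adjacent to that of $P$. Delete the hyperplanes inside them, together with those inside the current intervals of the other coordinates. By inheritance, Lemma 10 applies to the resulting row. So replacing the $i$th interval by one of these two coarse intervals decreases the volume.

After $d$ steps we have a coarse cell that is smaller than $C$ and is separated from $P$ by exactly $d$ marked hyperplanes. Almost surely this argument uses only a finite part of the arrangement. Therefore, if $T'$ keeps each example of $T_{n_j}$ with probability $p_0$,

$$\liminf_j\ \mathbf{Pr}\big(\psi(T')\le\psi(T_{n_j})\big)\ge15/16 .$$

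Take two disjoint subsamples $T',T''$ of this kind. They are independent copies of $T_{p_0n_j}$. By the first inequality in (5), at least one of them has $\psi\ge q_j$ with probability at least $3/4$. Hence

$$\liminf_j\ \mathbf{Pr}\big(\psi(T_{n_j})\ge q_j\big)\ge\frac34-\frac18>\frac12,$$

which contradicts the second inequality in (5). ■

## Appendix A. The $d/m$ upper bound

This bound is an easy consequence of known results. For any class of VC dimension at most $d$, the one-inclusion graph algorithm has expected error at most $d/(k+1)$ from $k$ examples (Haussler et al., 1994).

Given the first example $(\mathbf x_1,y_1)$, consider the class $\{f\in F_d:f(\mathbf x_1)=y_1\}$. The labelings that $F_d$ induces on a finite set are closed under negation. So if this class shattered $d+1$ points, $F_d$ would shatter those points together with $\mathbf x_1$. That is impossible, since $F_d$ has VC dimension $d+1$.

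Running the one-inclusion graph algorithm for this class on the remaining $m-1$ examples therefore gives error at most $d/m$.

## Appendix B. Distributions without a density

For general $D$, the learners attach an independent standard Gaussian vector $\boldsymbol\xi$ to each training and test point $\mathbf x$, and work with $\mathbf x+\epsilon\boldsymbol\xi$ for infinitesimal $\epsilon>0$. More precisely, every combinatorial notion and comparison in Section 4 is determined by the signs of finitely many rational functions of $\epsilon$. It is therefore constant for all small $\epsilon$, and the learners use that constant value. The fixed rational classifiers are applied to the unperturbed point.

General position holds almost surely, because the relevant polynomials are almost surely nonzero at $\epsilon=1$. The augmented examples are still independent and identically distributed. Any finite sample labeled by $f$ is strictly separated by parameters arbitrarily close to those of $f$. So $P(T)$ exists, and its volume tends to the positive volume of the unperturbed version space in $Q$.

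Call a cell *solid* if its volume has a positive limit as $\epsilon\to0$, and let types also record which cells are solid. Define $\psi(T)$ to be the least limiting volume of a solid cell separated from $P(T)$ by at most $d$ hyperplanes.

The derivation of (5) now applies to limiting volumes, and Lemmas 7–10 are unchanged. The root cell is solid, so by mass transport all cells of a $\mu$-arrangement are solid. The last step of Section 5 therefore gives $\psi(T')\le\psi(T_{n_j})$ with the same probability, and the same contradiction follows.
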